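# Distribution-Free Pricing of Multiple Products: Tight Profit Bounds for Every Menu Size Under a Mean and a Covariance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition*:** A monopolist offers a menu of lotteries over $n$ products to a customer with additive valuations. The seller knows the marginal costs, the mean valuations, and an upper bound on the covariance matrix, and maximizes worst-case profit. ***Academic/practical relevance*:** Chen, Hu, and Perakis (2022) give the tight profit bound for one product and one price. Other exact solutions cover several prices for one product, or dispersion information on disjoint groups of products. ***Methodology*:** We reduce any finite menu to an ordered menu that is no larger, and evaluate ordered menus by convex duality. ***Results*:** We characterize the tight bound for every $n$, every positive definite covariance bound, and every menu size $K$. Without a size limit, the bound is the value of a convex program over curves, which a semidefinite program approximates when the valuation domain is polyhedral. The best $K$ options lose at most $\pi\nu/(K+1)$ against the best mechanism, where $\nu$ is the sum of the bounds on the root-mean-square net valuations. For positive mean margins and nonnegative or unrestricted valuations, we give an explicit sufficient condition for a random pure bundle price to be optimal. It is also necessary for two products with unrestricted valuations. ***Managerial implications*:** The number of options needed to come within $\varepsilon\nu$ of the best guarantee does not grow with the number of products.

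**Keywords:** pricing • robust optimization • menu size • bundling • semidefinite programming

## 1. Introduction

Consider a seller who must commit to its offers knowing only two moments of customer valuations. For one product with mean valuation $\mu$, standard deviation $\sigma$, and cost $c\le\mu$, the main theorem of Chen et al. (2022, theorems 1 and 2) shows that the best posted price guarantees the profit

$$
L=\max_{k\ge0}\ (\mu-c-k\sigma)\frac{k^2}{1+k^2},\tag{1}
$$

and converts $L$ into a performance guarantee. For several products, those authors apply (1) to each product, to the pure bundle, or to the clusters of a partition. As they note, the resulting bounds need not be tight.

We extend the tight bound itself to any number of products and any number of offers. The variance is replaced by an upper bound on the covariance matrix, and an offer may deliver each product with some probability. The difficulty is that the customer's choice regions are polyhedra that can meet in complicated ways. We show that, under the maximin criterion, the seller can arrange the options in a sequence and compare each one only with its successor. This costs neither profit nor additional options.

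### 1.1. Contributions

First, Theorem 1 expresses the best guarantee of $K$ options as a finite-dimensional maximization problem. Its objective has a closed form when valuations are unrestricted in sign. Formula (1) is the case $n=K=1$.

Second, Theorem 2 solves the problem over all mechanisms. It identifies a worst-case distribution, bounds the loss from using $K$ options, and gives a semidefinite approximation for polyhedral domains.

Third, Theorem 3 gives an explicit solution on a set of parameters with nonempty interior. For example, suppose the covariance bound is diagonal, the mean margins are positive, and the ratios of variance to mean margin differ by a factor of at most two. If the bundle's standard deviation bound is at most one-seventh of its mean margin, a random pure bundle price is exactly optimal for nonnegative valuations.

The one-product cases of these problems are already solved, and our contribution concerns $n\ge2$. All our guarantees remain valid if the seller also knows the exact covariance matrix or knows that valuations are independent. Tightness under exact covariance is claimed only in the cases of Remark 1, and tightness under independence is not claimed.

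## 2. Literature Review

The first related stream studies one product under moment information. Azar and Micali (2013) and Chen et al. (2022) find the maximin posted price. Carrasco et al. (2018) find the maximin random price, which we use in Section 4. Following the finite-menu framework of Wang (2025), van Eck et al. (2026) solve the mean–variance problem for every number $K$ of prices, and show that the gap to full randomization has order $1/K$. Giannakopoulos et al. (2019) and van Eck et al. (2025) study the competitive ratio instead. Our Theorem 1 characterizes the finite-menu value for any number of products, though less explicitly than van Eck et al. (2026) do for one.

The second stream studies several products. Carroll (2017) shows that separate sales are optimal when only the marginal distributions are known. The closest model to ours is that of Che and Zhong (2022). Their seller knows the means and a dispersion moment for the total value of each group in a partition, and optimally sells each group at a random price. In contrast, a covariance bound restricts every linear combination of valuations at once. Their worst case for pure bundling satisfies our bound only when $\Sigma\mathbf 1$ is proportional to the vector of mean margins. Theorem 3 goes beyond that case, and Theorems 1 and 2 require no relation between the two moments.

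The third stream fixes a prior and treats the customer's information as unknown. Deb and Roesler (2021) show that random pure bundling is optimal for exchangeable priors. Brooks and Du (2024a) bound the value through ordered actions, ordered signals, and local incentive constraints, and prove in several applications that the bounds meet. Brooks and Du (2024b) justify ordered actions by a dual reduction. We borrow this viewpoint. Our functions $G$ and $\Phi$ are moment counterparts of their strategic and informational virtual objectives, and our use of geometric market shares to match the two follows their approach. We add a reduction that preserves menu size, an explicit evaluation under covariance information, and the bound for $K$ options.

The covariance bound is of the type used by Delage and Ye (2010). The trace inequality behind (3) is classical; see Gelbrich (1990). Menu size and the device of breaking ties by a proportional discount appear in Hart and Nisan (2019).

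## 3. The Model

A risk-neutral customer has additive valuations $V\in\Omega\subseteq\mathbb R^n$, and the marginal costs are $c\in\mathbb R^n_+$. The leading domains are $\Omega=\mathbb R_+^n$ and $\Omega=\mathbb R^n$. The seller knows that the distribution belongs to

$$
\mathscr F=\{F\text{ on }\Omega:\ \mathsf E[V]=\mu,\ \operatorname{Cov}(V)\preceq\Sigma\},
$$

where $\preceq$ is the positive semidefinite order. We maintain one assumption throughout.

**Assumption (I).** *The set $\Omega$ is closed and convex, $\mu$ is in its interior, and $\Sigma$ is positive definite.*

We work with net valuations $X=V-c$, which have mean $m=\mu-c$ and domain $D=\Omega-c$, and we identify $F$ with the law of $X$. Write $\sigma_i^2=\Sigma_{ii}$ and

$$
\nu=\sum_{i=1}^n\sqrt{m_i^2+\sigma_i^2}.
$$

By Minkowski's inequality, $\mathsf E\|X\|_1^2\le\nu^2$ on $\mathscr F$. Positive parts and inequalities of vectors are coordinatewise.

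An *option* $z=(a,t)\in[0,1]^n\times\mathbb R$ delivers product $i$ with probability $a_i$ at the total price $t+c\cdot a$. Its *margin* is $t$, and it gives the customer the surplus $u_z(x)=a\cdot x-t$. A *menu* $M$ is a closed set of options that contains the null option $(0,0)$ and has margins bounded below. Its *size* is the number of nonnull options.

Let $t_M(x)$ be the largest margin among the best responses of type $x$. This function is upper semicontinuous, bounded below, and at most $\|x^+\|_1$. Define

$$
\Pi(M;F)=\mathsf E_F[t_M(X)],\qquad W(M)=\inf_{F\in\mathscr F}\Pi(M;F),\qquad \mathrm{OPT}(F)=\sup_M\Pi(M;F).
$$

Any incentive-compatible, individually rational mechanism earns no more than the menu formed by the closure of its range and the null option. Menus therefore cover mixed bundling and random prices.

**Remark 1 (Exact Covariance).** Suppose $\Omega=\mathbb R^n$, or $n=1$ and $\Omega=\mathbb R_+$. Then requiring $\operatorname{Cov}(V)=\Sigma$ does not change $W(M)$. Indeed, if $F\in\mathscr F$ has covariance $C$, there is a law $F'$ on the same domain with the same mean and covariance $C+(\Sigma-C)/\varepsilon$. The mixture $(1-\varepsilon)F+\varepsilon F'$ has covariance $\Sigma$, and its profit is at most $(1-\varepsilon)\Pi(M;F)+O(\sqrt\varepsilon)$. Thus our model contains the base model of Chen et al. (2022).

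### 3.1. Menus of a Given Size

A *ladder* $(a,q)$ of length $J\ge0$ consists of allocations $a_0=0,a_1,\dots,a_J\in[0,1]^n$ and shares $1=q_0>q_1>\dots>q_J>q_{J+1}=0$. The allocations need not increase. Put

$$
f_k=q_k-q_{k+1},\qquad \lambda_k=\frac{q_{k+1}}{f_k},\qquad g_k=\lambda_k(a_{k+1}-a_k)\ \ (k<J),\qquad g_J=0 .
$$

Let $\mathscr X(q)$ be the compact convex set of $(x_0,\dots,x_J)\in D^{J+1}$ such that

$$
\sum_k f_kx_k=m,\qquad \sum_kf_k(x_k-m)(x_k-m)^\top\preceq\Sigma .
$$

Define

$$
G(a,q)=\min_{x\in\mathscr X(q)}\sum_{k=0}^Jf_k\,g_k\cdot x_k,\qquad L_K=\sup\{G(a,q):J\le K\}.\tag{2}
$$

Finally, let $\bar g=\sum_kf_kg_k$, $\gamma_k=\Sigma^{1/2}(g_k-\bar g)$, and $B=(\sum_kf_k\gamma_k\gamma_k^\top)^{1/2}$. Write $B^\dagger$ for the pseudoinverse of $B$.

**Theorem 1 (Tight Bound for Every Menu Size).**

(a) *For every integer $K\ge1$, the maximum of $W(M)$ over menus of size at most $K$ exists and equals $L_K$. Every ladder can be priced so that it guarantees $G(a,q)$, however ties are broken.*

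(b) *Every ladder satisfies*

$$
G(a,q)\ \ge\ \bar g\cdot m-\operatorname{tr}B,\tag{3}
$$

*with equality if $\Omega=\mathbb R^n$. The right side is guaranteed by offering each $a_k$ at the margin*

$$
t_k=\frac1{q_k}\sum_{j<k}f_j\Big[(g_j-\bar g)\cdot m+\tfrac12\big(\operatorname{tr}B-\gamma_j^\top B^\dagger\gamma_j\big)\Big].
$$

The right side of (3) is a mean term less a safety term. For $n=J=1$, $a_1=1$, and $q_1=k^2/(1+k^2)$, it is exactly the objective in (1). For fixed shares, $G$ is concave in the allocations. We do not claim joint concavity, but the next theorem shows that geometric shares are nearly optimal for long ladders.

### 3.2. Unrestricted Mechanisms

Let $L_\infty=\sup_KL_K$. Let $\mathscr C$ be the set of Borel *curves* $x:(0,1)\to D$ whose law $F_x$ under the uniform measure belongs to $\mathscr F$. Continuity is not required. With $y(r)=r\,x(r)$ and $y(0)=0$, define the total upward variation

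$$
\Phi(x)=\sup_{0=r_0<r_1<\dots<r_N<1}\ \sum_{j=1}^N\big\|(y(r_j)-y(r_{j-1}))^+\big\|_1 .
$$

Both $\mathscr C$ and $\Phi$ are convex. For a discrete version, fix $\eta\in(0,1)$, take $q_k=\eta^k$ for $0\le k\le K$, write $y_k=q_kx_k$, and set

$$
\Gamma(\eta,K)=\min_{x\in\mathscr X(q)}\Big\{\sum_{k=1}^{K-1}\|(y_{k-1}-y_k)^+\|_1+\|y_{K-1}^+\|_1\Big\}.\tag{4}
$$

**Theorem 2 (Optimal Robust Mechanism).**

(a) (*Saddle point*) *We have*

$$
\max_MW(M)=\min_{F\in\mathscr F}\mathrm{OPT}(F)=\min_{x\in\mathscr C}\Phi(x)=L_\infty .
$$

*If $x$ minimizes $\Phi$, then $F_x$ minimizes $\mathrm{OPT}$.*

(b) (*Small menus*) *For every $K\ge1$, $\ 0\le L_\infty-L_K\le\pi\nu/(K+1)$.*

(c) (*Computation*) *For the shares in* (4), *$\max_aG(a,q)=\eta\,\Gamma(\eta,K)$, and*

$$
\eta\,\Gamma(\eta,K)\le L_K\le L_\infty\le\Gamma(\eta,K)+\eta^{K/2}\nu .
$$

Part (a) says that a worst-case market can be indexed by one scalar, whatever the number of products. The order $1/K$ in part (b) cannot be improved, because it is the exact order for one product (van Eck et al. 2026, theorem 4.3).

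For polyhedral $\Omega$, a Schur complement turns (4) into a semidefinite program with $O(nK)$ variables and one matrix inequality of order $n+K+1$. Take $\eta=1-\varepsilon$ and $K\ge(2/\varepsilon)\ln(1/\varepsilon)$. Because $L_\infty\le\nu$, part (c) then yields a ladder that guarantees at least $L_\infty-2\varepsilon\nu$.

**Corollary 1 (Performance Guarantee).** *Let $\Omega=\mathbb R^n_+$ and $\mu\ge c$. Put $\tau_i=m_i/\sigma_i$ and $U=\sum_i[\mu_i-c_i\tau_i^2/(1+\tau_i^2)]$. For $1\le K\le\infty$, an optimal menu $M_K$ of size at most $K$ satisfies*

$$
\Pi(M_K;F)\ \ge\ \frac{L_K}{U}\,\mathsf E_F\|X^+\|_1\ \ge\ \frac{L_K}{U}\,\mathrm{OPT}(F)\qquad\text{for all }F\in\mathscr F.
$$

*If $c=0$, no menu of size at most $K$ satisfies the first inequality with a larger constant.*

Here $K=\infty$ means no size limit, and $\mathsf E\|X^+\|_1$ is the profit of fully personalized pricing. The bound $U$ is due to Chen et al. (2022), and $n=K=1$ gives their theorem 2. Our improvement lies in the numerator.

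## 4. Pure Bundle vs. General Menus

The bounds obtained from one-product results can fall short of $L_K$ by an arbitrarily large factor, even for $K=1$.

**Example 1 (A Single Lottery).** Let $m=(1,2)$ and

$$
\Sigma=\begin{pmatrix}N^2+1&-2N^2\\-2N^2&4N^2\end{pmatrix}.
$$

The variance bounds of the two products and the bundle are $N^2+1$, $4N^2$, and $N^2+1$. For each of them, both (1) and its random-price counterpart $R$ below tend to zero as $N\to\infty$. However, $X_1+X_2/2$ has mean 2 and variance at most 1. By Cantelli's inequality, the option with $a=(1,1/2)$ and $t=1$ guarantees $1/2$ for every $N$.

We next ask when the pure bundle cannot be improved. In the rest of this section, $\Omega$ is $\mathbb R^n_+$ or $\mathbb R^n$, and every $m_i$ is positive. Put

$$
\bar m=\mathbf 1\cdot m,\qquad s^2=\mathbf 1^\top\Sigma\mathbf 1,\qquad w=m/\bar m,\qquad \beta=\Sigma\mathbf 1/s^2 .
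$$

The vectors $w$ and $\beta$ are the products' shares of the bundle's mean margin and variance bound. Let $\ell>0$ solve

$$
\frac{2e^\ell-1}{(1+\ell)^2}=1+\frac{s^2}{\bar m^2}.
$$

The left side increases strictly from 1 to $\infty$, so $\ell$ is unique. Set $R=\bar m/(1+\ell)$ and $H=Re^\ell$. The *random bundle price* is the mechanism of Carrasco et al. (2018) applied to the bundle: its margin $p$ has density proportional to $(H-p)/p$ on $[R,H]$. Define

$$
v=\frac{s^2}{R^2},\qquad \alpha=\frac{v}{1+(\ell-1)e^\ell},\qquad \theta=w-\alpha(\beta-w),\qquad d=(1+\ell)\alpha(\beta-w).
$$

When every $\theta_i$ is positive, also define

$$
\kappa=\max_i\frac{d_i}{\theta_i},\qquad \zeta=\frac{e^\kappa-1}{\kappa},\qquad \psi(\kappa)=\frac{2(e^\kappa-1-\kappa)}{\kappa^2},
$$

with $\zeta=\psi=1$ if $\kappa=0$.

**Condition (B).** *Every $\theta_i$ is positive, $\theta+\zeta d\ge0$, and*

$$
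R^2\Big[e^\ell\psi(\kappa)-1-\frac{(e^\ell-1-\ell)^2}{v}\Big]\,d^\top\Sigma^{-1}d\le1.\tag{5}
$$

**Theorem 3 (Exact Optimality of the Pure Bundle).** *Let $\Omega$ be $\mathbb R^n_+$ or $\mathbb R^n$, and let every $m_i$ be positive.*

(a) *Under Condition* (B), *$L_\infty=R$, and the random bundle price is optimal among all mechanisms.*

(b) *If $n=2$, then $L_\infty=R$ if and only if* (B) *holds. If also $\Omega=\mathbb R^2$, then some randomization over pure bundle prices is optimal if and only if* (B) *holds.*

If $\beta=w$, then $d=0$ and all the inequalities in (B) are strict. Hence pure bundling remains exactly optimal in a neighborhood of the case that follows from Che and Zhong (2022). The next result gives an explicit region.

**Corollary 2 (Diagonal Covariance Bound).** *In the setting of Theorem 3, suppose $\Sigma$ is diagonal, $\max_i\sigma_i^2/m_i\le2\min_i\sigma_i^2/m_i$, and $s\le\bar m/7$. Then the random bundle price is optimal among all mechanisms.*

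At $s=\bar m/7$, formula (1) applied to the bundle gives $4\bar m/7$. Under Corollary 2, the tight bound is $R>2\bar m/3$.

## 5. Concluding Remarks

Given the mean and a covariance bound, we have characterized the maximin profit for any number of products and any menu size. The reduction to ladders works because the dual certificate is a concave quadratic, whose upper level sets are convex. This property can fail under independence, or under exact covariance with nonnegative valuations. We leave tight bounds for those two information structures open.

## Appendix A. Proof of Theorem 1

We use Lagrangian duality under Slater's condition and the minimax theorem for biaffine functions on compact convex sets. For $p\in\mathbb R^n$ and $\Lambda\succeq0$, let

$$
P_{p,\Lambda}(x)=p\cdot(x-m)+\operatorname{tr}(\Lambda\Sigma)-(x-m)^\top\Lambda(x-m).
$$

Then $\mathsf E_F[P_{p,\Lambda}(X)]\ge0$ for all $F\in\mathscr F$. We say that a function $Q$ *certifies* a menu if, for every $x\in D$, every best response of $x$ has margin at least $Q(x)$.

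**Lemma 1 (Pricing a Ladder).** *Given a ladder, suppose $\sum_kf_kh_k=0$ and $Q(x)\le g_k\cdot x-h_k$ for all $k$ and all $x\in D$. Set $t_k=q_k^{-1}\sum_{j<k}f_jh_j$. Then $Q$ certifies the menu of options $z_k=(a_k,t_k)$, $0\le k\le J$.*

*Proof.* For $k<J$, we have $q_{k+1}t_{k+1}-q_kt_k=f_kh_k$, that is, $h_k=\lambda_k(t_{k+1}-t_k)-t_k$. Also, $\sum_kf_kh_k=0$ gives $h_J=-t_J$. The hypothesis therefore reads

$$
Q\le t_k+\lambda_k(u_{z_{k+1}}-u_{z_k})\quad(k<J),\qquad Q\le t_J .
$$

If $z_k$ is a best response of $x$, it follows that $Q(x)\le t_k$. ∎

**Lemma 2 (Certificates).** *For every finite menu $M$ and every $\varepsilon>0$, some menu of the same size is certified by a strictly concave quadratic $Q$ with $\inf_{F\in\mathscr F}\mathsf E_F[Q(X)]\ge W(M)-\varepsilon$.*

*Proof.* For a vector $y$ and a symmetric matrix $Z$, let $\varphi(y,Z)$ be the infimum of $\mathsf E[t_M(X)]$ over laws on $D$ with

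$$
\mathsf E[X-m]=y,\qquad \mathsf E[(X-m)(X-m)^\top]\preceq\Sigma+Z .
$$

This function is convex, bounded below, and nonincreasing in $Z$, and $\varphi(0,0)=W(M)$. It is finite near $(0,0)$, where the point mass at $m+y$ is feasible by Assumption (I). It therefore has a subgradient $(p,-\Lambda)$ at $(0,0)$, and monotonicity gives $\Lambda\succeq0$. Applying the subgradient inequality to point masses gives $t_M\ge W(M)+P_{p,\Lambda}$ on $D$.

Multiply all margins by $1-\delta$, where $0<\delta<1$. Suppose type $x$ chose $z=(a,t)$ before the discount, and the discounted version of $z'=(a',t')$ is a best response afterward. Then $u_{z'}(x)\le u_z(x)$ and $u_{z'}(x)+\delta t'\ge u_z(x)+\delta t$, so $t'\ge t$. Hence the new menu is certified by

$$
Q(x)=(1-\delta)\big(W(M)+P_{p,\Lambda}(x)\big)-\delta\|x-m\|_2^2 .
$$

Its expectation is at least $(1-\delta)W(M)-\delta\operatorname{tr}\Sigma$. Take $\delta$ small. ∎

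**Lemma 3 (One Step).** *Let a strictly concave quadratic $Q$ certify a finite menu $M$. Suppose $z\in\operatorname{conv}M$ has margin less than $b$, and $E=\{x\in D:Q(x)\ge b\}$ is nonempty. Then some convex combination $z'$ of the options of $M$ with margin at least $b$ satisfies $\min_E(u_{z'}-u_z)>0$.*

*Proof.* Let $M_b$ be the set of these options. Every best response of $x\in E$ lies in $M_b$. A representation of $z$ as a convex combination gives positive weight to an option outside $M_b$, which is not a best response. Thus $\max_{z''\in M_b}u_{z''}(x)-u_z(x)>0$ on $E$. The set $E$ is compact and convex, so this continuous function has a positive minimum. Apply the minimax theorem on $\operatorname{conv}M_b\times E$. ∎

**Part (a): ladders achieve their value.** The choice $x_k\equiv m$ is a Slater point for the minimization in (2). Hence there are $p$ and $\Lambda\succeq0$ such that

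$$
G(a,q)=\sum_kf_k\inf_{x\in D}\big[g_k\cdot x-P_{p,\Lambda}(x)\big].
$$

Put $Q=G(a,q)+P_{p,\Lambda}$ and $h_k=\inf_{x\in D}[g_k\cdot x-Q(x)]$. The $h_k$ are finite, and $\sum_kf_kh_k=0$. By Lemma 1, the priced ladder earns at least $\mathsf E_F[Q(X)]\ge G(a,q)$ under any tie-breaking rule.

**Part (a): no menu does better.** Let $M$ have size at most $K$, fix $\varepsilon>0$, and take the menu $M'$ and the quadratic $Q$ from Lemma 2. Starting from the null option $z_0$, we construct points $z_k=(a_k,t_k)\in\operatorname{conv}M'$.

If $\max_DQ\le t_k+\varepsilon$, stop and set $J=k$. Otherwise, apply Lemma 3 to $z_k$ with $b=t_k+\varepsilon$, and call the result $z_{k+1}$. Write $\Delta_k=u_{z_{k+1}}-u_{z_k}$. We claim that some $\lambda_k>0$ satisfies

$$
Q\le t_k+\varepsilon+\lambda_k\Delta_k\quad\text{on }D.\tag{6}
$$

If $\Delta_k\ge0$ on $D$, take $\lambda_k=\max_E(Q-b)/\min_E\Delta_k$. Otherwise, the problem $\max\{Q(x):x\in D,\ \Delta_k(x)\le0\}$ satisfies Slater's condition. Its value is at most $b$, because its feasible set misses $E$. Its Lagrange multiplier gives (6), and the multiplier is positive because $\max_DQ>b$.

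At each step, $t_{k+1}$ is at least the smallest margin in $M'$ that exceeds $t_k$. The number of options of $M'$ with margin above $t_k$ therefore falls at each step. It is initially at most $K$, so $J\le K$.

Set $q_0=1$ and $q_{k+1}=q_k\lambda_k/(1+\lambda_k)$ for $k<J$. This defines a ladder with $q_{k+1}/f_k=\lambda_k$. For $x\in\mathscr X(q)$, evaluate (6) at $x_k$, use $Q(x_J)\le t_J+\varepsilon$, and average with weights $f_k$. The margins cancel, because $\sum_kf_kt_k=\sum_{k<J}q_{k+1}(t_{k+1}-t_k)$. We obtain

$$
\sum_kf_k\,g_k\cdot x_k\ \ge\ \sum_kf_kQ(x_k)-\varepsilon\ \ge\ W(M)-2\varepsilon .
$$

Thus $L_K\ge W(M)-2\varepsilon$ for every $\varepsilon>0$.

**Part (a): attainment.** The following standard compactness argument also applies without a size limit. Take a maximizing sequence of menus $M_j$. Deleting options with negative margins cannot lower $t_{M_j}$, so assume there are none. Every sequence of closed sets containing a common point has a subsequence that converges in the Painlevé–Kuratowski sense (Rockafellar and Wets 1998, theorem 4.18). Pass to such a subsequence. Its limit $M$ is a menu that obeys the same size limit.

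For fixed $x$, the options chosen from $M_j$ have margins in $[0,\|x\|_1]$. Each of their limit points is a best response in $M$, because every option of $M$ is a limit of options of $M_j$. Hence $\limsup_jt_{M_j}(x)\le t_M(x)$. The reverse Fatou lemma gives $\Pi(M;F)\ge\limsup_jW(M_j)$ for every $F\in\mathscr F$.

**Part (b).** Write $\xi=\Sigma^{-1/2}(x-m)$. Each $\gamma_k$ lies in the range of $B$, so completing the square gives

$$
\gamma_k\cdot\xi\ge-\tfrac12\gamma_k^\top B^\dagger\gamma_k-\tfrac12\xi^\top B\xi .
$$

Since $g_k\cdot x=\bar g\cdot x+(g_k-\bar g)\cdot m+\gamma_k\cdot\xi$, we have $Q(x)\le g_k\cdot x-h_k$ for

$$
Q(x)=\bar g\cdot x-\tfrac12(\operatorname{tr}B+\xi^\top B\xi),\qquad h_k=(g_k-\bar g)\cdot m+\tfrac12(\operatorname{tr}B-\gamma_k^\top B^\dagger\gamma_k).
$$

Here $\sum_kf_kh_k=0$, because $\operatorname{tr}(B^\dagger B^2)=\operatorname{tr}B$. Also, $\mathsf E_F[Q(X)]\ge\bar g\cdot m-\operatorname{tr}B$ on $\mathscr F$, because $\mathsf E_F[\xi\xi^\top]\preceq I$. Lemma 1 gives the stated margins, and averaging $Q(x_k)\le g_k\cdot x_k-h_k$ gives (3).

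If $\Omega=\mathbb R^n$, the points $x_k=m-\Sigma^{1/2}B^\dagger\gamma_k$ are feasible, because $\sum_kf_k\gamma_k=0$ and $B^\dagger B^2B^\dagger\preceq I$. They attain equality in (3). ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

**Lemma 4 (Profit Along a Curve).** *Let $x_1,\dots,x_N\in D$ and $0=r_0<r_1<\dots<r_N$. Put $y_j=r_jx_j$ and $y_0=0$. Every menu satisfies*

$$
\sum_{j=1}^N(r_j-r_{j-1})\,t_M(x_j)\le\sum_{j=1}^N\|(y_j-y_{j-1})^+\|_1.\tag{7}
$$

*Consequently, $\mathrm{OPT}(F_x)\le\Phi(x)$ for every $x\in\mathscr C$.*

*Proof.* Let $(a_j,t_j)$ be the option chosen by $x_j$. Put $\omega_j=a_j\cdot y_j-r_jt_j\ge0$ and $\omega_0=0$. Optimality of the choice of $x_{j-1}$ gives $\omega_{j-1}\ge a_j\cdot y_{j-1}-r_{j-1}t_j$, and this also holds trivially for $j=1$. Therefore

$$
(r_j-r_{j-1})t_j\le a_j\cdot(y_j-y_{j-1})-\omega_j+\omega_{j-1}.
$$

Summing and using $a_j\in[0,1]^n$ proves (7).

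For a curve, apply (7) at $r_j=(j-1+u)/N$ and average over $u\in(0,1)$. This gives $\int_0^1\min\{Nr,1\}\,t_M(x(r))\,dr\le\Phi(x)$. Let $N\to\infty$ and use dominated convergence. ∎

**Part (c).** For geometric shares,

$$
\sum_kf_k\,g_k\cdot x_k=\eta\Big[\sum_{k=1}^{K-1}a_k\cdot(y_{k-1}-y_k)+a_K\cdot y_{K-1}\Big].
$$

The minimax theorem gives $\max_aG(a,q)=\eta\,\Gamma(\eta,K)$, which is at most $L_K$.

Take a minimizer of (4), put $y_{K+1}=0$, and let $A=\sum_{k=0}^K\|(y_k-y_{k+1})^+\|_1$. Since $f_K=q_K$, the moment constraints give $q_Kx_{K,i}^2\le m_i^2+\sigma_i^2$, so $\|y_K\|_1\le\eta^{K/2}\nu$. Moreover,

$$
\|(y_{K-1}-y_K)^+\|_1+\|y_K^+\|_1\le\|y_{K-1}^+\|_1+\|y_K\|_1 .
$$

By (7) at the points $q_K<\dots<q_0$, no menu earns more than $A$ under the law with mass $f_k$ at $x_k$. That law belongs to $\mathscr F$. Together with Theorem 1, this gives

$$
L_\infty\le\max_MW(M)\le A\le\Gamma(\eta,K)+\eta^{K/2}\nu\le L_\infty/\eta+\eta^{K/2}\nu.\tag{8}
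$$

**Part (a).** Choose $\eta_j\to1$ and $K_j$ with $\eta_j^{K_j}\to0$. By (8), $\max_MW(M)=L_\infty$, and the corresponding values $A_j$ tend to $L_\infty$. By Lemma 4,

$$
L_\infty\le\inf_{F\in\mathscr F}\mathrm{OPT}(F)\le\mathrm{OPT}(F_x)\le\Phi(x)\qquad\text{for all }x\in\mathscr C.
$$

It remains to find $x\in\mathscr C$ with $\Phi(x)\le L_\infty$.

From the $j$th minimizer, define step functions $x^j(r)=x_k$ and $y^j(r)=y_k$ on $(q_{k+1},q_k]$, with $y^j(0)=0$. Write $y^j=y^j_\uparrow-y^j_\downarrow$, where the two terms accumulate the upward and downward jumps of each coordinate. Both are nondecreasing and vanish at zero, and $\|y^j_\uparrow(1)\|_1=A_j$. By Helly's selection theorem, along a subsequence they converge pointwise to nondecreasing functions $y_\uparrow$ and $y_\downarrow$. The second may for now be infinite, whereas $\|y_\uparrow(1)\|_1=L_\infty$.

Fix $r\in(0,1)$. For large $j$, the interval containing $r$ satisfies $r\le q_k<r/\eta_j$. Hence

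$$
x^j(r)\to x(r):=\frac{y_\uparrow(r)-y_\downarrow(r)}{r}.
$$

The $x^j$ are bounded in $L^2$, so $x\in L^2$ by Fatou's lemma. Thus $y_\downarrow$ is finite almost everywhere, and by monotonicity it is finite on all of $(0,1)$. Because $D$ is closed, $x(r)\in D$.

Uniform integrability gives $\int x=m$. Fatou's lemma gives $\int(p\cdot(x-m))^2\le p^\top\Sigma p$ for every $p\in\mathbb R^n$. Therefore $x\in\mathscr C$, and $\Phi(x)\le\|y_\uparrow(1)\|_1=L_\infty$.

**Part (b).** Fix $\varepsilon>0$. By Theorem 1 and Lemma 2, some finite menu $M$ is certified by a strictly concave quadratic $Q$ with $\mathsf E_F[Q(X)]\ge L_\infty-\varepsilon$ on $\mathscr F$. A best response gives nonnegative surplus, so $Q^+(x)\le\|x\|_1$ on $D$.

Put $\delta=\pi/(2K+2)$. For $0\le k\le K$, let $b_k=\nu\tan(k\delta)$ and $E_k=\{x\in D:Q(x)\ge b_k\}$. Let $z_0$ be the null option. For $k=1,\dots,K$, set $z_k=z_{k-1}$ if $E_k$ is empty or $z_{k-1}$ has margin at least $b_k$. Otherwise, obtain $z_k$ from $z_{k-1}$ by Lemma 3 with $b=b_k$. The resulting menu $M'=\{z_0,\dots,z_K\}$ has nonnegative, nondecreasing margins.

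Let $x\in E_k$, so that $z_k$ has margin at least $b_k$. Suppose $z_i$ has margin below $b_k$. Then $i<k$, and there is a first $j\in(i,k]$ with $z_j\ne z_i$. Since $x\in E_k\subseteq E_j$, Lemma 3 shows that $x$ strictly prefers $z_j$ to $z_{j-1}=z_i$. Thus $t_{M'}(x)\ge b_k$.

For any $x\in D$, write $Q^+(x)=\nu\tan\phi$ with $0\le\phi<\pi/2$, and let $k=\lfloor\phi/\delta\rfloor\le K$. Then $t_{M'}(x)\ge b_k$, and so

$$
Q^+(x)-t_{M'}(x)\le\nu(\tan\phi-\tan k\delta)\le\nu\delta\sec^2\phi\le\delta\big(\nu+\|x\|_1^2/\nu\big).
$$

Taking expectations gives $L_K\ge W(M')\ge L_\infty-\varepsilon-2\delta\nu$. Let $\varepsilon\to0$. ∎

**Proof of Corollary 1.** Nonnegativity and Cantelli's inequality give

$$
\mathsf E(V_i-c_i)^+\le\mu_i-c_i\mathsf P(V_i\ge c_i)\le\mu_i-c_i\tau_i^2/(1+\tau_i^2).
$$

Hence $\mathrm{OPT}(F)\le\mathsf E\|X^+\|_1\le U$, whereas $\Pi(M_K;F)\ge L_K\ge0$. If $c=0$, then $\mathsf E\|X^+\|_1=U$ throughout $\mathscr F$, so a larger constant would contradict Theorem 1(a) or 2(a). ∎

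## Appendix C. Proofs of Theorem 3 and Corollary 2

**Lemma 5 (Truncation).** *Let $\phi\le b$ be functions on $(0,1)$, and let $\phi^*=\min\{h,b\}$ for a constant $h$. If $\phi,\phi^*\in L^2$ and $\int\phi=\int\phi^*$, then $\int\phi^2\ge\int(\phi^*)^2+\int(\phi-\phi^*)^2$.*

*Proof.* We have $(\phi^*-h)(\phi-\phi^*)\ge0$ pointwise, so $\int\phi^*(\phi-\phi^*)\ge0$. Expand the square. ∎

**The random bundle price guarantees $R$.** Let $S(r)=\min\{H,R/r\}$ and $r_0=e^{-\ell}$. Then

$$
\int_0^1S=R(1+\ell)=\bar m,\qquad \int_0^1S^2=2HR-R^2=\bar m^2+s^2 .
$$

The normalizing constant of the price density is $Z=H\ell-H+R$. A customer with net bundle value $T\in\mathbb R$ yields the expected margin

$$
\frac1Z\int_R^H(H-p)\mathbf 1\{p\le T\}\,dp\ \ge\ \frac{(H-R)^2-(H-T)^2}{2Z}.
$$

Since $\mathsf E[T]=R(1+\ell)$ and $\mathsf E[T^2]\le2HR-R^2$, the expectation of the right side is at least $R$.

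**A family of curves.** Suppose $\mathbf 1\cdot\theta'=1$, and let $\xi$ be a square-integrable vector function on $(0,1)$ with $\mathbf 1\cdot\xi=0$. Put $d'=\int\xi$ and

$$
x(r)=\theta'S(r)+H\,\xi(r/r_0)\,\mathbf 1\{r<r_0\}.\tag{9}
$$

Then $\mathbf 1\cdot x=S$, the mean of $x$ is $\bar m\theta'+Rd'$, and its covariance matrix $C$ satisfies $C\mathbf 1=s^2\theta'+(H-\bar m)Rd'$. The mean equals $m$ and $C\mathbf 1=\Sigma\mathbf 1$ exactly when

$$
w=\theta'+\frac{d'}{1+\ell},\qquad \beta=\theta'+\frac{e^\ell-1-\ell}{v}\,d'.\tag{10}
$$

Because $v=2e^\ell-1-(1+\ell)^2$, subtracting gives $\beta-w=d'/((1+\ell)\alpha)$. The unique solution of (10) is therefore $(\theta',d')=(\theta,d)$.

Now let $\theta'=\theta$ and $\xi=\phi\,d$, where $\int\phi=1$. Expanding the covariance and using (10) gives

$$
C=s^2\beta\beta^\top+R^2\Big[e^\ell\!\int\!\phi^2-1-\frac{(e^\ell-1-\ell)^2}{v}\Big]dd^\top .
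$$

The vector $s\Sigma^{-1/2}\beta=\Sigma^{1/2}\mathbf 1/s$ has unit length and is orthogonal to $\Sigma^{-1/2}d$. Hence

$$
C\preceq\Sigma\iff\text{(5) holds with }\textstyle\int\phi^2\text{ in place of }\psi(\kappa).\tag{11}
$$

For $\kappa>0$ and $h\ge0$, direct integration gives

$$
\int_0^1\min\Big\{h,\frac{1-u}{\kappa u}\Big\}\,du=\frac{\ln(1+\kappa h)}{\kappa}.\tag{12}
$$

In particular, $\phi^*(u)=\min\{\zeta,(1-u)/(\kappa u)\}$ has integral one. Its two branches meet at $u=e^{-\kappa}$, and integrating its square gives $\psi(\kappa)$. If $\kappa=0$, then $d=0$ because $\mathbf 1\cdot d=0$, and we put $\phi^*=1$.

**Proof of Theorem 3(a).** Take (9) with $\theta'=\theta$ and $\xi=\phi^*d$. By (10) and (11), this curve has mean $m$ and covariance at most $\Sigma$.

For $u<1$, we have $y(r_0u)=Ru(\theta+\phi^*(u)d)$. This function of $u$ runs continuously from $0$ to $R\theta$. If $\kappa>0$, its two slopes are $R(\theta+\zeta d)$ and $R(\theta-d/\kappa)$, both nonnegative. If $\kappa=0$, its slope is $R\theta$. On $[r_0,1)$, we have $y=R\theta$. Thus $y$ is nondecreasing, $x(r)\in\mathbb R^n_+\subseteq D$, and $\Phi(x)=R$. Theorem 2 gives $L_\infty\le R$, and the random bundle price attains $R$. ∎

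**Proof of Theorem 3(b).** Suppose $L_\infty=R$, and take $x\in\mathscr C$ with $\Phi(x)=R$. The function $T=\mathbf 1\cdot x$ satisfies $rT(r)\le\|y(r)^+\|_1\le R$, $\int T=\int S$, and $\int T^2\le\int S^2$. By Lemma 5, $T=S$ almost everywhere.

There are therefore points $r'$ arbitrarily close to 1 with $\mathbf 1\cdot y(r')=R$. On any partition ending at such a point, the coordinate increments of $y$ sum to $R$, and their positive parts sum to at most $R$. No increment can be negative, so $y$ is nondecreasing on $[0,1)$.

The monotone function $\mathbf 1\cdot y$ equals the continuous function $\min\{Hr,R\}$ almost everywhere, and hence everywhere. It follows that $y$ is constant on $[r_0,1)$, so $x$ has the form (9). Since $\Sigma-C\succeq0$ and $\mathbf 1^\top(\Sigma-C)\mathbf 1=0$, we have $C\mathbf 1=\Sigma\mathbf 1$. By (10), $(\theta',d')=(\theta,d)$.

If $d=0$, then $\theta=w$ and (B) holds. Otherwise, because $n=2$, we can write $\xi=\phi\,d$ with $\int\phi=1$ and assume $d_1>0>d_2$. The inequalities $0\le y\le R\theta$ give

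$$
\phi(u)\le\frac{\theta_1}{d_1}\,\frac{1-u}{u},\qquad \phi(u)\le\frac{\theta_2}{|d_2|}.
$$

As $\int\phi=1$, both coordinates of $\theta$ are positive, and $\kappa=d_1/\theta_1$. By (12), $\zeta\le\theta_2/|d_2|$, so $\theta+\zeta d\ge0$. Lemma 5 gives $\int\phi^2\ge\psi(\kappa)$, and (11) then gives (5). Thus (B) holds. The converse is part (a).

Finally, let $\Omega=\mathbb R^2$. The curve $m+\beta(S-\bar m)$ belongs to $\mathscr C$, because $s^2\beta\beta^\top\preceq\Sigma$. Its net bundle value is $S$, against which every bundle price earns at most $R$. The best guarantee of a randomized pure bundle price is therefore exactly $R$, which proves the last assertion. ∎

**Proof of Corollary 2.** Because $(2\sqrt e-1)/(3/2)^2>1+1/49$, we have $\ell<1/2$. The expansions

$$
v=\ell\sum_{k\ge2}\frac{2\ell^k}{(k+1)!},\qquad 1+(\ell-1)e^\ell=\sum_{k\ge2}\frac{(k-1)\ell^k}{k!}
$$

give $v\ge\ell^3/3$ and $\alpha\le2\ell/3$. Hence $\alpha\le1/3$ and $(1+\ell)\alpha\le\ell$.

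The ratios $\beta_i/w_i$ are proportional to $\sigma_i^2/m_i$ and have $w$-weighted average one, so they lie in $[1/2,2]$. Consequently,

$$
\theta_i\ge\tfrac23w_i,\qquad -\tfrac12\ell w_i\le d_i\le\ell w_i,\qquad \kappa\le\tfrac32\ell\le\tfrac34,\qquad \zeta<\tfrac32 .
$$

Thus $\theta_i+\zeta d_i\ge(2/3-3/8)w_i>0$.

Kantorovich's inequality states that, for positive numbers within a factor of two of one another, a weighted mean times the corresponding mean of the reciprocals is at most $9/8$. Applied to the ratios $\beta_i/w_i$, it gives

$$
\sum_i\frac{(\beta_i-w_i)^2}{\beta_i}=\sum_i\frac{w_i^2}{\beta_i}-1\le\frac18 .
$$

Since $\sigma_i^2=s^2\beta_i$, it follows that $d^\top\Sigma^{-1}d\le\ell^2/(8s^2)$. The function $\psi$ is increasing, so the left side of (5) is at most

$$
\frac38\cdot\frac{e^\ell\psi(3\ell/2)-1}{\ell}.
$$

This is a power series in $\ell$ with nonnegative coefficients, and its value at $\ell=1/2$ is less than $0.87$. Hence (B) holds, and Theorem 3(a) applies. ∎
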